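\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,algoruled,lined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\setP}{\mathcal{P}}
\newcommand{\setF}{\mathcal{F}}
\newcommand{\setI}{\mathcal{I}}
\DeclareMathOperator{\Comp}{Comp}

\title{\textbf{A Short Proof of Identifiability for Linear Structural Causal Models with Deterministic Relations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

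\begin{document}
\maketitle

\begin{abstract}
Linear propagation structural causal models (P-SCMs) accommodate latent confounding together with deterministic relations. Yang, Nafea, Ghassami and Kiyavash characterized the recovery of such a model from its mixing matrix by a unique components condition and a marriage condition. In this paper, we give a short, self-contained proof of their theorem. We attach one linear system to each observed variable. The first condition says that the true causal effects solve this system, and the second says that it has at most one solution. The competing models needed for necessity all come from one row operation. The proof uses elementary linear algebra and no matching theorem. We also show by examples that two points in the original statement must be read as they are used in the original proof, since the statement is otherwise false: the meaning of unique identifiability, and the sets on which the marriage condition is imposed.
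\end{abstract}

\section{Introduction}
Causal discovery in linear models is often carried out in two stages. One first expresses the observed variables as mixtures of independent sources, and then converts the resulting mixing matrix into structural equations. The second stage usually relies on each variable having a source of its own. \citet{yang2022} dropped this requirement in their linear \emph{propagation structural causal model} (P-SCM). Their main theorem states that a linear P-SCM is almost surely uniquely identifiable if and only if every observed variable satisfies a \emph{unique components condition} and a \emph{marriage condition}.

Their proof follows a recovery algorithm through two nested loops, keeping track of residuals and column scales. It relies on a recursive block decomposition and on a rank version of Hall's theorem, and it treats necessity in three cases.

In this paper, we replace these steps by one lemma about one linear system. The first condition makes the true effects a solution, by the structural equation itself. The second makes the solution unique, which we prove by examining a minimal dependent set of rows. We obtain both assertions of the original proof, for all causal diagrams and without its full-rank assumption on the exogenous connections. The complete argument is Appendix~\ref{app:proof}.

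Two points of interpretation need to be fixed. First, \citet{yang2022} give no formal definition of unique identifiability. In their Section~3.3 and their proof, sufficiency means that one algorithm recovers the models satisfying the conditions, and necessity means that any other model shares its mixing matrix with a different P-SCM. These are the assertions we prove. Second, they present two forms of the marriage condition as equivalent. The forms are not equivalent, and we use the one on which their proof operates. The theorem is false for the other form, and it is also false if uniqueness is demanded among all P-SCMs (Appendix~\ref{app:examples}).

{\bf Related work.} \citet{shimizu2006} recovered linear non-Gaussian models from their mixing matrices, and \citet{salehkaleybar2020} used the supports of these matrices to handle latent variables. The closest work is \citep{yang2022}, from which we take the model, the conditions, the ordering of the variables and the induction along that ordering. We know of no other proof of its theorem. Later identifiability results, such as \citep{yang2022me,dai2026}, concern different model classes and equivalence notions.

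The tools in our proof have precedents. Solving one linear system per variable underlies the half-trek criterion of \citet{foygel2012}. The system in \citep[Lemma~3.3]{tramontano2024} has the same shape as ours, although the graph there is known in advance. The fact that the support of a linear dependence survives iterative removal is familiar from stopping sets in coding theory \citep{di2002}. Bounding the support of dependent generic rows through algebraic independence is an idea of \citet{edmonds1967}. We prove everything we use.

\section{System model}
{\it Notation.} Variables and sources are identified with their indices. For a matrix $\mathbf{M}$, we write $M_k$ for row $k$ and $\mathbf{M}[P,F]$ for the submatrix with rows $P$ and columns $F$; a colon selects all columns. Index sets may be empty, with $\mathbb{R}^{\emptyset}=\{0\}$. Numbered items of \citep{yang2022} refer to the arXiv version.

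\subsection{Generating model}
The observed variables $X=[x_1,\dots,x_p]^\top$ are generated from jointly independent sources $S=[s_1,\dots,s_m]^\top$ by $X=\bA X+\bB S$. The causal diagram has an edge $x_i\to x_k$ when $a_{ki}\neq0$ and an edge $s_j\to x_k$ when $b_{kj}\neq0$, and it is acyclic. Hence $X=\bW S$, where the \emph{mixing matrix} $\bW$ is determined by
\begin{equation}\label{eq:model}
\bB=(\bI-\bA)\bW .
\end{equation}
The total causal effects are the entries of $(\bI-\bA)^{-1}$, so recovering them is equivalent to recovering $\bA$. The \emph{source mixture} of $x_k$ is $\tilde s_k=B_kS$. The \emph{component sets} $\Comp(x_k)$ and $\Comp(\tilde s_k)$ are the supports of $W_k$ and $B_k$, respectively. For a set $C$ of observed variables, let
\[
N(C)=\bigcup_{i\in C}\Comp(\tilde s_i).
\]

\subsection{Identifiability assumptions}
\begin{assumption}[Nested components]\label{as:nested}
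If $a_{ki}\neq0$, then $\Comp(x_i)\subsetneq\Comp(x_k)$.
\end{assumption}
This is the conjunction of Assumptions~2 and~3(a) of \citep{yang2022}. From now on, a \emph{P-SCM}, or \emph{model}, is a pair $(\bA,\bB)$ as above that satisfies it.

\begin{assumption}[Separability]\label{as:sep}
The observations provide $\tilde\bW=\bW\mathbf{Q}$, where $\mathbf{Q}$ is an unknown product of a permutation matrix and an invertible diagonal matrix.
\end{assumption}
The goal is accordingly to recover $\bA$ and $\tilde\bB=\bB\mathbf{Q}$.

``Almost every'' refers to Lebesgue measure on the edge coefficients of an arbitrary fixed diagram. Call $\bB$ \emph{generic} if none of its non-zero entries lies in the subfield of $\mathbb{R}$ generated by the entries in the other positions. Almost every $\bB$ is generic, because the exceptions lie on countably many graphs of rational functions.

\citet{yang2022} further assume, in their Assumption~3(b), that every submatrix of $\bB$ without zero rows or columns has full rank. We do not need this. When it does hold, it can replace genericity (Remark~\ref{rem:faithful}).

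\section{Conditions for unique identifiability}
The definitions and conditions in this section are those of \citet{yang2022}.

\begin{definition}
The \emph{possible parent set} of $x_k$ is $\setP_k=\{i:\Comp(x_i)\subsetneq\Comp(x_k)\}$.
\end{definition}
These sets can be read from $\tilde\bW$, and Assumption~\ref{as:nested} says that $A_k$ is supported on $\setP_k$. We number the variables so that $|\Comp(x_k)|$ is non-decreasing. Then $\setP_k\subseteq\{1,\dots,k-1\}$, and $\bA$ is strictly lower triangular.

\subsection{Unique components condition}
\begin{definition}\label{def:unique}
Fix $k$, start with $J=\setP_k$, and repeat the following round. Remove from $J$, simultaneously, every $i$ for which $\Comp(\tilde s_i)\setminus N(J\setminus\{i\})$ is non-empty, and record this set as the \emph{unique component set} $U_k(i)$. Let $\setI_k$ be the set of indices that are never removed.
\end{definition}
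We collect the sources involved into a single \emph{forbidden set}
\[
\setF_k=N(\setI_k)\ \cup\bigcup_{i\in\setP_k\setminus\setI_k}U_k(i).
\]
It is a subset of $N(\setP_k)$, and it depends only on the rows $B_i$ with $i\in\setP_k$.

\begin{condition}[Unique components condition]\label{c:unique}
$b_{kj}=0$ for every $j\in\setF_k$.
\end{condition}
Parts (i) and (ii) of the original condition are the cases $j\in U_k(i)$ and $j\in N(\setI_k)$.

\subsection{The marriage condition}
\begin{condition}[Marriage condition]\label{c:marriage}
$|C|\le|N(C)|$ for every $C\subseteq\setP_k$.
\end{condition}
This is the form on source mixtures, given in Section~3.2 of \citep{yang2022} and used in the proof there. The form displayed as their Condition~2 has $\Comp(x_i)$ in place of $\Comp(\tilde s_i)$. Example~\ref{ex:marriage} shows that it is too weak for sufficiency. Our necessity statement covers both forms, since \eqref{eq:model} and Assumption~\ref{as:nested} give $\Comp(\tilde s_i)\subseteq\Comp(x_i)$.

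\subsection{Main result}
To each $x_k$ we attach the following linear system in a row vector $\alpha\in\mathbb{R}^{\setP_k}$:
\begin{equation}\label{eq:system}
\alpha\,\bW[\setP_k,\setF_k]=\bW[k,\setF_k].
\end{equation}
Algorithm~\ref{alg} solves these systems in turn.

\begin{algorithm}[ht]
\KwIn{The recovered mixing matrix $\tilde\bW$.}
Order the variables by $|\Comp(x_k)|$, and read the sets $\setP_k$ from $\tilde\bW$\;
\For{$k=1:p$}{
Compute $\setF_k$ from the rows $\hat B_i$, $i\in\setP_k$\;
Solve $\alpha\,\tilde\bW[\setP_k,\setF_k]=\tilde\bW[k,\setF_k]$, and abort unless there is exactly one solution\;
Let $\hat A_k$ be $\alpha$ extended by zeros, and let $\hat B_k=\tilde W_k-\hat A_k\tilde\bW$\;
}
\KwOut{$(\hat\bA,\hat\bB)$.}
\caption{Recovery by one linear system per variable}\label{alg}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem~1]{yang2022}}]\label{thm:main}
Under Assumption~\ref{as:sep}, the following hold for almost every linear P-SCM $(\bA,\bB)$, and in fact whenever $\bB$ is generic.
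\begin{enumerate}
\item[(a)] \emph{Sufficiency.} If every $x_k$ satisfies Conditions~\ref{c:unique} and~\ref{c:marriage}, then Algorithm~\ref{alg} recovers $(\bA,\tilde\bB)$ from $\tilde\bW$. No other model with mixing matrix $\tilde\bW$ satisfies the conditions, or even Condition~\ref{c:unique} alone, at every variable.
\item[(b)] \emph{Necessity.} If some $x_k$ violates either condition, then infinitely many models, with pairwise different causal effects, generate the same $X$ from the same $S$. Moreover, Algorithm~\ref{alg} does not return $(\bA,\tilde\bB)$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:proof}. We show there that Condition~\ref{c:unique} holds exactly when the true effects solve \eqref{eq:system}, and that Condition~\ref{c:marriage} holds exactly when the matrix of \eqref{eq:system} has independent rows. Sufficiency follows by induction on $k$. For necessity, we alter row $k$ of $\bA$ and let \eqref{eq:model} define the new $\bB$.

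\section{Comparison with the original proof}
In \citep[Appendix~E]{yang2022}, the rounds of Definition~\ref{def:unique} organize the proof of sufficiency. They produce a block form with three types of columns. Total effects are then computed round by round, a separate overdetermined system handles $\setI_k$, and a second pass checks the scale of every residual. We use only one consequence of the definition, namely that no member of a minimal dependent set is ever removed. This takes one equation to verify, and it makes the block form and the inner induction unnecessary. Scaling needs no separate analysis, because rescaling an equation does not change its solutions. The rank criterion quoted in the original proof is replaced by a direct argument on the same minimal set, and the three cases of necessity become instances of formula \eqref{eq:move}.

The correctness of their P-SCM Recovery algorithm also follows. By \eqref{eq:closed}, the invertible substitution $\alpha=\tau(\bI-\bA[\setP_k,\setP_k])$ turns \eqref{eq:system} into
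\[
\tau\,\bB[\setP_k,\setF_k]=\bW[k,\setF_k].
\]
Under the two conditions, its unique solution is the vector of total effects on $x_k$. The equation for $j\in U_k(i)$ involves only $\tau_i$ and the unknowns of earlier rounds, and the unknowns in $\setI_k$ occur only in the equations for $N(\setI_k)$. Their inner loop solves this system by substitution in that order.

\section{Conclusion}
We proved the identifiability theorem for linear P-SCMs by reading its two conditions as properties of one linear system. This reading also separates their roles. The marriage condition removes linear dependence among the possible parents. The unique components condition selects one of the models that share a mixing matrix, and it should therefore be regarded as an assumption on the generating process.

\appendix

\section{Examples}\label{app:examples}
The following examples refute three alternative readings of the original statement. They are not used in the proof. In each, the generating model has generic non-zero coefficients, satisfies Assumption~3(b) of \citep{yang2022}, and has a mixing matrix with pairwise non-proportional columns.

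\begin{example}[Uniqueness in (a) cannot range over all P-SCMs]
The model $x_1=bs_1$, $x_2=ax_1+cs_2$ satisfies both conditions. For all values of its coefficients, it generates the same $X$ as the model $x_1=bs_1$, $x_2=ab\,s_1+cs_2$. More generally, by \eqref{eq:move}, a model is the only P-SCM with its mixing matrix only if every $\setP_k$ is empty.
\end{example}

\begin{example}[The marriage condition cannot be imposed on $\Comp(x_i)$]\label{ex:marriage}
Consider
\begin{align*}
x_1&=b_{11}s_1+b_{12}s_2, & x_2&=b_{22}s_2+b_{23}s_3,\\
x_3&=a_{31}x_1+a_{32}x_2, & x_4&=a_{41}x_1+a_{42}x_2+a_{43}x_3+b_{44}s_4 .
\end{align*}
The non-empty possible parent sets are $\setP_3=\{1,2\}$ and $\setP_4=\{1,2,3\}$. Condition~\ref{c:unique} holds, since $\tilde s_3=0$ and $s_4$ enters only $x_4$. The component sets of $x_1,x_2,x_3$ are $\{1,2\},\{2,3\},\{1,2,3\}$, and they satisfy the marriage inequalities. Nevertheless, adding $\lambda(a_{31},a_{32},-1)$ to $(a_{41},a_{42},a_{43})$ changes neither $X$ nor $\bB$, and for small $\lambda$ it preserves the diagram. The effects are thus unidentifiable even when the diagram is known. Condition~\ref{c:marriage} detects this, because $N(\{3\})=\emptyset$. The argument for the equivalence of the two forms in \citep[Appendix~F.3]{yang2022} applies a rank criterion to $\bW$, which need not meet its hypothesis.
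\end{example}

\begin{example}[The competing models in (b) cannot be required to be generic]
Consider
\[
x_1=b_{11}s_1+b_{12}s_2+b_{13}s_3,\quad x_2=b_{22}s_2+b_{24}s_4,\quad x_3=a_{31}x_1+b_{31}s_1+b_{35}s_5 .
\]
Here $\setP_1=\setP_2=\emptyset$ and $\setP_3=\{1\}$, and $x_3$ violates Condition~\ref{c:unique}. By \eqref{eq:model}, every other model with this mixing matrix has $B'_1=B_1$ and $B'_3=B_3-\lambda B_1$ with $\lambda\ne0$. Then $\bB'[\{1,3\},\{2,3\}]$ is singular and has no zero entry. Thus $\bB'$ is not generic, and it violates both Assumption~3(b) and Condition~\ref{c:unique}. This applies equally to the competing models constructed in the original proof.
\end{example}

\section{Proof of main theorem}\label{app:proof}

\subsection{Matrix form of the two conditions}
Fix $k$, and write $P=\setP_k$ and $F=\setF_k$. Since strict inclusion is transitive, every parent of a member of $P$ lies in $P$. Hence \eqref{eq:model} gives
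\begin{equation}\label{eq:closed}
\bB[P,:]=(\bI-\bA[P,P])\,\bW[P,:],
\end{equation}
where $\bI-\bA[P,P]$ is triangular with unit diagonal, and so invertible.

\begin{lemma}\label{lem}
(i) In any model, $\alpha=\bA[k,P]$ solves \eqref{eq:system} if and only if $x_k$ satisfies Condition~\ref{c:unique}.

(ii) If $\bB$ is generic, the rows of $\bW[P,F]$ are linearly independent if and only if $x_k$ satisfies Condition~\ref{c:marriage}.
\end{lemma}

\begin{proof}
Part (i) holds because \eqref{eq:model} gives $\bB[k,F]=\bW[k,F]-\bA[k,P]\,\bW[P,F]$.

For (ii), by \eqref{eq:closed} we may replace $\bW[P,F]$ by $\bB[P,F]$. If $|N(C)|<|C|$ for some $C\subseteq P$, then the rows $B_i$, $i\in C$, are supported on fewer than $|C|$ columns and are dependent. Conversely, suppose that the rows of $\bB[P,F]$ are dependent, and let $C\subseteq P$ be a minimal dependent set. There are numbers $t_i$, all non-zero, with
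\begin{equation}\label{eq:relation}
\sum_{i\in C}t_i\,b_{ij}=0\qquad\text{for all } j\in F .
\end{equation}
Suppose that Definition~\ref{def:unique} removes some member of $C$. Take one, $i$, from the earliest such round, and take $j\in U_k(i)\subseteq F$. All of $C$ is present when that round begins, so \eqref{eq:relation} reduces to $t_ib_{ij}=0$, although both factors are non-zero. Therefore $C\subseteq\setI_k$, and $N(C)\subseteq F$.

By minimality, $\bB[C,F]$ has rank $|C|-1$. Choose a set $D\subseteq F$ of $|C|-1$ independent columns of it, and scale $t$ so that one coordinate equals $1$. The equations \eqref{eq:relation} with $j\in D$ then determine $t$, so every $t_i$ lies in the field generated by the entries of $\bB[C,D]$. If there were a column $j\in N(C)\setminus D$, its equation \eqref{eq:relation} would express a non-zero $b_{ij}$ rationally in terms of $t$ and the other entries of column $j$. This contradicts genericity. Hence $|N(C)|\le|D|<|C|$, and Condition~\ref{c:marriage} fails.
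\end{proof}

\subsection{Proof of sufficiency}\label{app:suff}
Running Algorithm~\ref{alg} on $\bW\mathbf{Q}$ instead of $\bW$ only permutes and rescales the equations of each system, and replaces each $\hat B_k$ by $\hat B_k\mathbf{Q}$. We may therefore assume $\tilde\bW=\bW$.

Suppose that the first $k-1$ steps have produced the true rows of $\bA$ and $\bB$. Then step $k$ computes the true $\setF_k$ and solves \eqref{eq:system}. By Lemma~\ref{lem}, the solution set is $\{\bA[k,\setP_k]\}$ if and only if $x_k$ satisfies both conditions. In that case $\hat A_k=A_k$, and $\hat B_k=B_k$ by \eqref{eq:model}. By induction, \emph{the algorithm returns $(\bA,\bB)$ if and only if every variable satisfies both conditions.}

Assume that they do, and let $(\bA',\bB')$ be any model with mixing matrix $\bW$ that satisfies Condition~\ref{c:unique} at every variable. If its first $k-1$ rows agree with those of $(\bA,\bB)$, then it has the same $\setP_k$ and $\setF_k$. By Lemma~\ref{lem}(i), $\bA'[k,\setP_k]$ solves \eqref{eq:system}, which has only one solution. So the $k$-th rows agree as well, and the two models coincide. This proves (a).

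\subsection{Proof of necessity}
For a row vector $t\in\mathbb{R}^p$ supported on $\setP_k$, change row $k$ of the model to
\begin{equation}\label{eq:move}
A'_k=A_k+t,\qquad B'_k=B_k-t\bW ,
\end{equation}
and keep the other rows. Then $\bA'$ is strictly lower triangular and $\bB'=(\bI-\bA')\bW$, so the mixing matrix is still $\bW$. Assumption~\ref{as:nested} holds because $A'_k$ is supported on $\setP_k$. Thus $(\bA',\bB')$ is a model that generates the same $X$ from the same $S$, and different vectors $t$ give different causal effects.

If $x_k$ violates either condition, then $\setP_k\neq\emptyset$, so there are infinitely many choices of $t$. The claim about the algorithm was shown in Appendix~\ref{app:suff}. This proves (b) and completes the proof of Theorem~\ref{thm:main}. \qed

\begin{remark}
The vector $t$ can be matched to the violation. If $b_{kj}\ne0$ for some $j\in\setF_k$, then $w_{ij}\ne0$ for some $i\in\setP_k$ by \eqref{eq:closed}. Taking $t_i=b_{kj}/w_{ij}$ and all other coordinates zero deletes the edge $s_j\to x_k$, so the diagram itself changes. If Condition~\ref{c:marriage} fails, then \eqref{eq:closed} provides $t\neq0$ supported on $\setP_k$ with $t\bW=0$. Its multiples give infinitely many models with the same $\bB$.
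\end{remark}

\begin{remark}\label{rem:faithful}
Genericity was used only in the last paragraph of the proof of Lemma~\ref{lem}. Under Assumption~3(b) of \citep{yang2022}, that paragraph can be replaced as follows. Either $C$ consists of one zero row of $\bB$, or $\bB[C,N(C)]$ has no zero rows or columns and hence has full rank, while its rows are dependent. In both cases $|N(C)|<|C|$. So, under the original assumptions, Theorem~\ref{thm:main} holds with no exceptional set.
\end{remark}

\end{document}
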